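\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{prp}{Proposition}
\def\bA{\mathbf{A}} \def\bF{\mathbf{F}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\def\bM{\mathbf{M}} \def\bO{\mathbf{O}} \def\bQ{\mathbf{Q}} \def\bS{\mathbf{S}}
\def\bV{\mathbf{V}} \def\bW{\mathbf{W}} \def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\be{\mathbf{e}} \def\bff{\mathbf{f}}
\def\bh{\mathbf{h}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}} \def\one{\mathbf{1}}
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\bbR{\mathbb{R}} \def\bbZ{\mathbb{Z}}
\def\cD{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Noise Folding Beyond Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
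\maketitle

\begin{abstract}
When a noisy sparse signal is compressed from $p$ to $n$ dimensions, the noise variance is multiplied by $p/n$. This law is derived from covariances alone. We ask whether a designer who knows the distribution of the noise, and chooses both the matrix and the decoder, can do better. For light-tailed i.i.d.\ noise with an absolutely continuous component, and $p/n$ large, the answer is no: the optimal risk is the Gaussian one, leading constant included. For lattice noise the answer depends on the measurement noise, even when its share of the covariance is negligible. If its variance is $(p/n)^{-\kappa}$, the optimal folding factor is $p/n$ for $-1<\kappa<0$, and drops to $p/((2+\kappa)n)$ for $\kappa>0$. No distribution with finite variance allows a larger gain.

\medskip
\noindent{\bf Keywords:} Compressed sensing, noise folding, minimax risk, non-Gaussian noise, lattice noise, entropy.
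\end{abstract}

\section{Introduction}

In compressed sensing (CS), a vector $\bx\in\bbR^p$ with at most $s$ nonzero entries is estimated from $n\ll p$ linear measurements. When noise enters both before and after the sensor, the observations are
\begin{equation}\label{model}
\by=\bA(\bx+\bz)+\bw ,
\end{equation}
where $\bz$ and $\bw$ are independent and white, with variances $\sigma_0^2$ and $\sigma^2$. Arias-Castro and Eldar \cite{AE} showed that, for the usual CS matrices, whitening turns \eqref{model} into a standard model with noise variance
\begin{equation}\label{gamma}
\gamma=\sigma^2+(p/n)\sigma_0^2 .
\end{equation}
This amplification is called \emph{noise folding}; see also \cite{DLTB}.

The derivation of \eqref{gamma} uses only second moments. For Gaussian $\bz$ these determine the model, and the loss is known to be unavoidable. Cand\`es and Davenport \cite{CD} proved that every matrix and decoder have worst-case squared error at least a small constant times $\sigma_0^2(p/n)s\log(p/s)$, and Price and Woodruff \cite{PW} proved a related bound on $n$. In standard Gaussian models the sharp constant in front of $s\log(p/s)$ is $2$ \cite{DJHS,SC,GGWM}.

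For other distributions the covariance does not settle the matter. Among laws with a given variance the Gaussian has the least Fisher information, so one may hope to gain from a matrix that preserves the shape of the noise. The proofs in \cite{CD,PW} do not exclude this, because they need $\bA\bz$ to be Gaussian. Bubeck and Ganguly \cite{BG} bound the relative entropy between $\bA\bz$ and a Gaussian vector, but they assume a spectral gap and gain only when the entries of $\bA^T\bA$ are small. Gribelyuk et al.\ \cite{GLWYZ} transfer Gaussian lower bounds to integer matrices acting on discrete Gaussian inputs. In the other direction, Artina et al.\ \cite{AFP} design decoders that damp the folding of deterministic noise, and Wu and Verd\'u \cite{WV} show that discrete sources need very few exact linear measurements. We know of no result giving the best folding factor, over all matrices, for a prescribed non-Gaussian law.

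Here we determine this factor for light-tailed nonsingular laws and lattice laws. Formula \eqref{gamma} is exactly right in the first case. In the second it overstates the loss by more than 3~dB once the measurement noise is polynomially small.

\section{Optimal Noise Folding}

\subsection{Problem Formulation}

The entries of $\bz$ are i.i.d.\ with a fixed, known law $\nu$ of mean zero and variance $\sigma_0^2\in(0,\infty)$, and $\bw\sim N(0,\sigma^2\bI)$. We write $\bA_i$ for the $i$th column of $\bA$, and $\bv=\bA\bz+\bw$ for the effective noise. We study
\[
R^*=\inf_{\|\bA\|_F^2\le p}\ \inf_{\hat\bx}\ \sup_{\|\bx\|_0\le s}\E\|\hat\bx(\by)-\bx\|^2 ,
\]
where $\bA$ ranges over deterministic $n\times p$ matrices and $1\le s\le n$. The constraint is the usual normalization of the columns, imposed on average. Put
\[
r=p/n,\qquad L=\log(p/s),\qquad R_0=2\sigma_0^2\,r s L .
\]
All limits are taken along sequences such that
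\begin{equation}\label{regime}
r\to\infty,\qquad L=o(r),\qquad \sigma^2=o(r).
\end{equation}
Then $L\ge\log r\to\infty$, and $R_0\sim 2\gamma sL$ is the risk predicted by \eqref{gamma}.

We call $\nu$ \emph{nonsingular} if it has a nonzero absolutely continuous component, \emph{lattice} if it is supported on an arithmetic progression, and \emph{light-tailed} if $\E e^{c|z_1|}<\infty$ for some $c>0$.

\subsection{A Simple Special Case}

To see what \eqref{gamma} can miss, suppose that $\bx+\bz$ has integer entries and that $\sigma^2=r^{-\kappa}$ with $\kappa>0$. Let $S_1,S_2$ be two sums of about $r$ entries each, both of size about $\sqrt r$, and take the single measurement
\[
y=S_1+r^{-1/2-\kappa/4}S_2+w .
\]
Rounding $y$ gives $S_1$. The remainder gives $S_2$ with an error of order $r^{1/2-\kappa/4}$, which is negligible next to the noise already in $S_2$. Thus one measurement does the work of two, however small $\kappa$ is. The results below allow real-valued signals and show how far this idea can go.

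\subsection{Main Results}

\begin{prp}\label{prp:univ}
Assume \eqref{regime} and either
\begin{itemize}
\item[(i)] $\nu$ is nonsingular, or
\item[(ii)] $\sigma^2\ge r^{c}$ for some fixed $c>0$, and $L=r^{o(1)}$.
\end{itemize}
Then $R^*\ge(1-o(1))R_0$. Conversely, under \eqref{regime}, $R^*\le(1+o(1))R_0$ for every light-tailed $\nu$, provided $sL=o(n)$.
\end{prp}

Case (i) allows $\sigma=0$, so it needs no normalization of $\bA$.

\begin{prp}\label{prp:lattice}
Assume \eqref{regime}, $L=r^{o(1)}$ and $\sigma^2=r^{-\kappa+o(1)}$ with $\kappa\ge0$ fixed. Then, for every $\nu$,
\[
R^*\ge(1-o(1))\,\frac{R_0}{2+\kappa}.
\]
If moreover $\kappa>0$, $\nu$ is a light-tailed lattice law, $\log p=r^{o(1)}$ and $s\log^{14}p=o(n)$, then $R^*\sim R_0/(2+\kappa)$.
\end{prp}

For example, let $s$ and $n$ grow as $p^a$ and $p^b$ with $0\le a<b<1$. For light-tailed noise the limit of $R^*/R_0$ is then
\[
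\begin{array}{l|cc}
 & -1<\kappa<0 & \kappa>0\\ \hline
\text{nonsingular (uniform, Laplace, Bernoulli--Gaussian)} & 1 & 1\\
\text{lattice (random signs, centered Poisson)} & 1 & 1/(2+\kappa)
\end{array}
\]
When $\sigma>0$ is fixed, \eqref{gamma} is correct within a factor of $2$ for every light-tailed law.

We prove the lower bounds in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}.

\section{Lower Bounds for Arbitrary Matrices}\label{sec:lower}

For an arbitrary matrix, $\bv$ need not be close to Gaussian. We show instead that its law is hard to tell from its translates along many columns. We cut $\bv$ into independent blocks, show by an entropy count that each block hides a small translation, and add up the translations. Below, $h$ is differential entropy and $I$ is mutual information, both in nats.

\subsection{Translation Analysis}

Let $\xi$ be Bernoulli with parameter $\pi$ and variance $\tau^2=\pi(1-\pi)$, independent of all else. For a random vector $\bV$ and a fixed vector $\ba$, define
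\[
J_\pi(\bV,\ba)=2\,I(\xi;\bV+\xi\ba)/\tau^2 .
\]
This plays the role of the Fisher information along $\ba$, but requires no smoothness.

\begin{prp}\label{prp:shift}
Fix $\delta\in(0,1/10)$ and $\pi_0>0$. Let $\epsilon\to0$, $L\to\infty$, $k/L\to\infty$, and put $t=\lfloor\sqrt{2(1-7\delta)Lk/\epsilon}\rfloor$. Eventually the following holds for all $\pi\in[\pi_0,1-\pi_0]$, all $\ba$, and all independent $\bV_1,\dots,\bV_k$. If the scores
\[
\phi_b=\big(2-J_\pi(\bV_b,\ba)/\epsilon\big)_+
\]
have average at least $1-\delta$, then $\bV=\sum_b\bV_b$ satisfies, for every Borel set $E$,
\[
\P(\bV+t\ba\in E)\le e^{(1-\delta)L}\,\P(\bV\in E)+\delta .
\]
\end{prp}

As $\delta\to0$, this is the translation that Gaussian summands of Fisher information $\epsilon$ would allow.

\begin{proof}
Put $\Gamma=\sqrt{k/\epsilon}$. Constants depend only on $\delta$ and $\pi_0$. We extract two independent integer multiples of $\ba$ from $\bV$: one with a regular mass function, and one with nearly the full variance $\Gamma^2$.

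\emph{The regular part.} This step is a variant of Mineka's coupling \cite{Min}. Since $\phi_b\le2$, we can set aside $\lceil\delta k\rceil$ indices with $\phi_b>0$. For these, Pinsker's inequality bounds the total variation distance between $\bV_b$ and $\bV_b+\ba$ by $J_\pi(\bV_b,\ba)^{1/2}/2\le\sqrt\epsilon$. Let $K=\lfloor1/(4\sqrt\epsilon)\rfloor$. The minimum of the laws of $\bV_b-j\ba$, $0\le j<2K$, has mass at least $1-2K\sqrt\epsilon\ge1/2$. Its translate by each such $j\ba$ is dominated by the law of $\bV_b$. Hence $\bV_b$ can be generated by tossing a fair coin so that, on heads, it is the sum of a uniform element of $\{0,\ba,\dots,(2K-1)\ba\}$ and an independent vector.

With probability $1-o(1)$ there are at least $k'=\lfloor\delta k/3\rfloor$ heads. Given such an outcome, the sum of these $\bV_b$ has an independent summand $N\ba$, where
\[
N=\mathrm{Unif}\{0,\dots,K-1\}+K\cdot\mathrm{Bin}(k',1/2)
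\]
with independent terms. We have $K\sqrt{k'}\asymp\Gamma$ and $\Var N=O(\Gamma^2)$. By the de Moivre--Laplace theorem, for each fixed $C_1$ there is $c>0$ such that eventually
\begin{equation}\label{local}
\max_j\P(N=j)\le C/\Gamma,\qquad \min_{|j-\E N|\le C_1\Gamma}\P(N=j)\ge c/\Gamma .
\end{equation}

\emph{The part with large variance.} Let $M=\lceil\sqrt{12/(\pi_0\delta\epsilon)}\rceil$. For each remaining index draw an independent integer $U_b$ with mass function $f(j)\propto(M-|j|)_+^2$. The normalizing sum is at least $2M^3/3$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
J_\pi(U_b,1)\le\frac2{\pi_0}\sum_j\frac{(f(j)-f(j-1))^2}{f(j)+f(j-1)}
\le\frac4{\pi_0}\sum_j\Big(\sqrt{f(j)}-\sqrt{f(j-1)}\Big)^2\le\frac{12}{\pi_0M^2}\le\delta\epsilon .
\]
Define
\[
\bY_b=\bV_b-U_b\ba,\qquad d_b=\E\Var(U_b\mid\bY_b),\qquad T=\xi-\pi+U_b-\E[U_b\mid\bY_b].
\]
The variable $T$ is a function of $\bV_b+\xi\ba$ and $U_b+\xi$, which are independent given $\xi$. Therefore
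\[
I(\xi;T)\le\tfrac12\tau^2\big(J_\pi(\bV_b,\ba)+\delta\epsilon\big).
\]
On the other hand, $|T|\le2M$, $\E[(\xi-\pi)T]=\tau^2$, $\E T^2\le d_b+1$, and $\log\E e^{u(\xi-\pi)}\le\frac12\tau^2u^2e^{|u|}$ for real $u$. Apply the Donsker--Varadhan inequality to the law of $\xi$ given $T$, with test function $\epsilon T(\xi-\pi)$. It yields
\[
I(\xi;T)\ge\epsilon\tau^2-\tfrac12\tau^2\epsilon^2e^{2\epsilon M}(d_b+1).
\]
The two bounds give $\epsilon e^{2\epsilon M}(d_b+1)\ge\phi_b-\delta$. The remaining scores sum to at least $(1-3\delta)k-2$, and $\epsilon M\to0$, so $\sum_bd_b\ge(1-4\delta-o(1))\Gamma^2$. The conditional variances are independent and at most $M^2$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{D}
(1-5\delta)\Gamma^2\le D:=\sum_b\Var(U_b\mid\bY_b)\le C\Gamma^2 .
\end{equation}

\emph{The translation.} Condition on coins with at least $k'$ heads and on values of the $\bY_b$ satisfying \eqref{D}. Then $\bV$ is the sum of $(X+N)\ba$ and an independent vector. Here $X=\sum_bU_b$ is independent of $N$, and has variance $D$ and independent summands bounded by $M$.

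Let $\psi(\theta)=\log\E e^{\theta(X-\E X)}$. Exponential tilting by $\theta\ge0$ changes the mass function of each $U_b$, and hence its variance, by a factor between $e^{-2\theta M}$ and $e^{2\theta M}$. For $0\le\theta\le2t/D$ we have $\theta M=O(\sqrt{L/k})\to0$, so $\psi''\sim D$ uniformly on this range. Thus some $\theta\sim t/D$ solves $\psi'(\theta)=t$. Under the tilted law, the event $|X-\E X-t|\le2\sqrt D$ has probability at least $1/2$. Since $t^2/(2D)\le(1-2\delta)L$, undoing the tilt gives
\[
\P\big(|X-\E X-t|\le2\sqrt D\big)\ge\tfrac12e^{\psi(\theta)-\theta t-2\theta\sqrt D}\ge e^{-(1-2\delta+o(1))L}.
\]

Choose $C_2$ so that $X+N+t$ is within $C_2\Gamma$ of its mean with probability at least $1-\delta/2$. For every integer $j$ in this window, \eqref{local} gives
\[
\P(X+N+t=j)\le C/\Gamma,\qquad \P(X+N=j)\ge(c/\Gamma)e^{-(1-2\delta+o(1))L}.
\]
The ratio is eventually at most $e^{(1-\delta)L}$. This proves the conditional form of the claim with $\delta/2$ as the additive term, since adding an independent vector preserves the inequality. Averaging over the conditioning adds $o(1)$ to that term.
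\end{proof}

\subsection{Entropy Analysis}

We next find blocks with high scores. The principle that slow entropy growth forces approximate translation invariance comes from the study of random walks; see \cite{BDKY}.

Fix any sequence of matrices $\bA$. List the columns in uniformly random order as $\ba_1,\dots,\ba_p$, and relabel $\bz$ accordingly. We measure entropy growth starting from a \emph{seed}
\[
\bW=\sum_{j\le q}\chi_jz_j\ba_j+\bw',\qquad \bw'\sim N(0,\varsigma^2\bI).
\]
Here $\bw'$ is independent of the rest, and each marker $\chi_j\in\{0,1\}$ is drawn from $(\ba_j,z_j)$ by a common rule, independently over $j$. \emph{Covariances, entropies and informations are computed given the ordering and the markers of the seed.} They are therefore random variables.

Let $\bQ$ be the covariance of $\bW$. Let $\cD$ be the entropy of a Gaussian vector with covariance $\bQ$ minus that of the centered seed, both computed in the range of $\bQ$. Given $\ell>0$, call a column $\ba$ \emph{admissible} if $\ba\ba^T\preceq\ell\bQ$.

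\begin{prp}\label{prp:seed}
Let $m_0<m_1$ be integers with $q+n=o(m_0)$, $m_1=o(p/L)$ and $\varsigma^2p/m_0\le\sigma^2$. Assume that $\ba_{q+1}$ is admissible with probability tending to $1$, and that for a constant $\rho>0$, eventually and almost surely,
\begin{equation}\label{growth}
2\cD/n+\log(1+\sigma_0^2\ell m_1/n)\le\rho\log(m_1/m_0).
\end{equation}
Then the minimax risk with matrix $\bA$ is at least $(1-o(1))R_0/\rho$.
\end{prp}

\begin{proof}
Fix $\delta\in(0,1/10)$.

\emph{Choice of block length.} Let $\alpha_j$ indicate that $\ba_{q+j}$ is admissible, and put $\bS_m=\bW+\sum_{j\le m}\alpha_jz_{q+j}\ba_{q+j}$. Admissible columns lie in the range of $\bQ$, and have squared norm at most $\ell$ in coordinates where $\bQ$ is the identity. The Gaussian maximum entropy bound and concavity of the logarithm give
\[
h(\bS_{m_1})-h(\bS_0)\le\cD+\frac n2\log(1+\sigma_0^2\ell m_1/n)\le\frac{n\rho}2\sum_{m=m_0}^{m_1-1}\frac1m .
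\]
With $z\sim\nu$ independent and $\ba=\ba_{q+m+1}$, the increments are
\[
h(\bS_{m+1})-h(\bS_m)=\alpha_{m+1}I(z;\bS_m+z\ba)\ge0.
\]
Hence there is a deterministic $m\in[m_0,m_1)$ with
\begin{equation}\label{increment}
\E\big[\alpha_{m+1}I(z;\bS_m+z\ba)\big]\le n\rho/(2m).
\end{equation}

\emph{Reduction to two points.} As in Skorokhod's embedding, $\nu$ is a mixture of a point mass at $0$ and of centered laws on pairs $\{-u,u'\}$ with $u,u'>0$. Such a law is a translate of that of $g\xi$, where $g=u+u'$ and $\pi=u/g$. Its variance is $g^2\tau^2=uu'$, and these variances integrate to $\sigma_0^2$. Fix a compact subset of $(0,\infty)^2$ on which they integrate to at least $(1-\delta)\sigma_0^2$.

Mutual information is concave in the input law. So \eqref{increment} implies that some pair in this compact set satisfies
\begin{equation}\label{eps}
\E\big[\alpha_{m+1}J_\pi(\bS_m,g\ba)\big]\le\epsilon:=\frac{g^2n\rho}{(1-\delta)\sigma_0^2m}.
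\end{equation}
Here $\epsilon\to0$, and $\pi$ stays away from $0$ and $1$.

\emph{Many columns are hidden.} Cut $k=\lfloor(1-\delta)p/(q+m)\rfloor$ consecutive blocks of $q+m$ columns from the list, and note that $k/L\to\infty$. In block $b$, form $\bV_b$ in the same way as $\bS_m$, with its own seed. Since $k\varsigma^2\le\sigma^2$, the Gaussian parts of the seeds can be taken as independent summands of $\bw$. Given the ordering and the markers of all seeds, $\bv$ is the sum of the independent vectors $\bV_1,\dots,\bV_k$ and an independent remainder.

At least $\delta p$ columns are left over. For each such column $\ba$, exchangeability and \eqref{eps} give
\[
\E\big(2-J_\pi(\bV_b,g\ba)/\epsilon\big)_+\ge2\,\E\alpha_{m+1}-1=1-o(1).
\]
Fix an ordering for which the expected score, averaged over blocks and leftover columns, is at least $1-o(1)$. Scores are at most $2$, so at least $\delta^2p/5$ columns have expected average score at least $1-\delta/2$. For each of these columns the $k$ scores are independent functions of the markers. Their average is thus at least $1-\delta$ with probability $1-O(1/k)$. Apply Proposition~\ref{prp:shift} given the markers, and average. Each of these columns $\bA_i$ satisfies
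\begin{equation}\label{hidden}
\P(\bv+\mu\bA_i\in E)\le e^{(1-\delta)L}\,\P(\bv\in E)+2\delta\quad\text{for all }E,
\end{equation}
where $\mu=gt$. As $km\sim(1-\delta)p$,
\[
\mu^2\sim2(1-7\delta)(1-\delta)^2\sigma_0^2rL/\rho .
\]

\emph{The risk.} From these columns form $s$ disjoint groups of size $G=\lfloor\delta^2e^L/5\rfloor$. Let $\bx$ have one entry $\mu$ in each group, at independent uniform positions. Consider one group, and reveal the positions in the others. The data then reduce to $\bv+\mu\bA_i$, with $i$ uniform in the group.

Projecting the estimate for this group onto the ball of radius $\mu$ does not increase its loss. After projection, at most $\delta^{-2}$ of the events $E_i=\{\hat x_i\ge\delta\mu\}$ occur together. By \eqref{hidden}, eventually
\[
\frac1G\sum_i\P(\bv+\mu\bA_i\in E_i)\le\frac{e^{(1-\delta)L}}{\delta^2G}+2\delta\le3\delta .
\]
Summing over groups, the Bayes risk is at least $(1-3\delta)(1-\delta)^2s\mu^2$. Letting $\delta\to0$ finishes the proof.
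\end{proof}

\subsection{Seed Analysis}

Each of our three lower bounds comes from a different seed. The sizes $q,m_0,m_1$ below are rounded up to integers. In each case the size conditions of Proposition~\ref{prp:seed} are immediate, so we check only admissibility and \eqref{growth}.

We use an observation from the analysis of uniform row sampling \cite{CLMMPS}. If $\bb_1,\dots,\bb_{m+1}\in\bbR^n$ are exchangeable and $0<\beta\le1$, then
\begin{equation}\label{lev}
\P\Big(\bb_{m+1}\bb_{m+1}^T\not\preceq\beta\sum_{j\le m}\bb_j\bb_j^T\Big)\le\frac{2n}{\beta(m+1)} .
\end{equation}
Indeed, the leverages $\bb_i^T(\sum_{j\le m+1}\bb_j\bb_j^T)^+\bb_i$ sum to at most $n$, and the event forces the last one to exceed $\beta/2$.

\begin{proof}[Proof of the lower bound in Proposition~\ref{prp:univ}(i)]
We have $\nu\ge\alpha\nu_1$ for some $\alpha>0$, where $\nu_1$ is uniform on a bounded set of positive measure. Let $\chi_j$ indicate that $z_j$ was drawn from this component. Take
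\[
\varsigma=0,\quad q=n\sqrt{\log(r/L)},\quad m_0=n\log(r/L),\quad m_1=n\sqrt{r/L},\quad \ell=1/\Var(\nu_1).
\]
The number of marked columns is $\mathrm{Bin}(q,\alpha)$, and the markers are independent of the ordering. By \eqref{lev} with $\beta=1$, admissibility fails with probability at most $2n/(\alpha q)\to0$.

The Zamir--Feder inequality \cite{ZF} states that $h(\bO\bz')\ge n'h(z_1')$ when $\bO$ has $n'$ orthonormal rows and $\bz'$ has i.i.d.\ entries of finite entropy. In suitable coordinates on the range of $\bQ$, the seed has this form with $z_1'\sim\nu_1$. Hence $\cD=O(n)$, and \eqref{growth} holds for every $\rho>1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prp:lattice}]
Take the purely Gaussian seed given by
\[
q=0,\quad \varsigma^2=\sigma^2/r,\quad m_0=n\log r,\quad m_1=p/L^2,\quad \ell=(r\log r)/\sigma^2 .
\]
Then $\cD=0$. A column is admissible when $\|\ba\|^2\le\log r$, which fails with probability at most $1/\log r$. Finally, $\ell m_1/n=r^{2+\kappa+o(1)}$ and $m_1/m_0=r^{1+o(1)}$. So \eqref{growth} holds for every $\rho>2+\kappa$.
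\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prp:univ}(ii)]
Renaming $c$, assume $\sigma^2\ge r^{3c}$, where $c\le1/3$ by \eqref{regime}. Let $\chi_j$ indicate that $\|\ba_j\|^2\le r^c$, and take
\[
\varsigma^2=r^{2c},\quad m_0=p/r^c,\quad q=m_0/\log r,\quad m_1=p/L^2,\quad \ell=\frac{n\log r}{q\sigma_0^2}.
\]
By \eqref{lev}, applied to the vectors $\chi_j\ba_j$, admissibility fails with probability at most $r^{-c}+2/\log r$. Both $\ell m_1/n$ and $m_1/m_0$ equal $r^{c+o(1)}$. To get \eqref{growth} for every $\rho>1$, it is enough to prove $\cD=O(n\log\log r)$.

Rescale the seed as $\bW=\sum_jz_j\bb_j+\bw'$, with $\bw'$ standard normal and $\|\bb_j\|^2\le r^{-c}$. Let $f$ be its density and $\bF\preceq\bI$ its Fisher information matrix. Stam's inequality \cite{DCT}, applied to $\bQ^{-1/2}\bW$, reads
\begin{equation}\label{stam}
\cD\le\frac n2\log\frac{\tr(\bQ\bF)}n,\qquad\text{where}\quad \tr(\bQ\bF)\le n+\sigma_0^2\sum_j\bb_j^T\bF\bb_j .
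\end{equation}
Let $\Omega$ be a random vector whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$, and put $\omega_j=\bb_j^T\Omega$. By Plancherel's theorem, $\bb_j^T\bF\bb_j=4\E\omega_j^2$. We bound high and low frequencies separately.

For a unit vector $\be$, the ratio $\partial_\be^if/f$ evaluated at $\bW$ is, up to sign, the conditional expectation of the $i$th Hermite polynomial of $\be^T\bw'$. Each of its moments is therefore bounded by a universal constant. Since $\partial_\be^l\sqrt f/\sqrt f$ is a fixed polynomial in these ratios,
\[
\E\omega_j^{2l}=\|\partial_{\bb_j}^l\sqrt f\|_2^2\le C_l\|\bb_j\|^{2l}\le C_l/r\qquad\text{for } l=\lceil1/c\rceil .
\]

Next let $\varphi$ be the characteristic function of $\nu$, let $z,z'\sim\nu$ be independent, and let $f_z$ be the density of $\bW$ given $z_j=z$. Convolution contracts the Hellinger distance, whose square is at most the relative entropy. Thus
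\begin{align*}
2\,\E\big(1-|\varphi(\omega_j)|^2\big)&=\E\Big\|\sqrt{f(\cdot-z\bb_j)}-\sqrt{f(\cdot-z'\bb_j)}\Big\|_2^2\\
&\le\E\big\|\sqrt{f_z}-\sqrt{f_{z'}}\big\|_2^2\le2\,\E\big\|\sqrt{f_z}-\sqrt f\big\|_2^2\le2I(z_j;\bW).
\end{align*}
On a fixed neighborhood of zero, $1-|\varphi(\omega)|^2\ge\sigma_0^2\omega^2/2$. Outside it, $\omega^2\le C\omega^{2l}$. Hence $\sigma_0^2\E\omega_j^2\le2I(z_j;\bW)+C/r$. By independence of the $z_j$,
\[
\sum_jI(z_j;\bW)\le I(\bz;\bW)\le\frac n2\log(1+\sigma_0^2r).
\]
It follows that $\tr(\bQ\bF)=O(n\log r)$, and \eqref{stam} gives the required bound.
\end{proof}

\section{Matching Measurement Schemes}\label{sec:upper}

In this section $\nu$ is light-tailed and $\delta\in(0,1)$ is fixed. Both schemes end by thresholding a statistic $\bu\in\bbR^p$, so we treat this standard step first.

Let $S$ be a set of size $s$ containing the support of $\bx$. Write $\|\cdot\|_{(s)}$ for the Euclidean norm of the $s$ entries largest in magnitude. Define the \emph{excess} $\be$ of $\bu$ over $\lambda$ by
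\[
e_i=|u_i-x_i|\quad(i\in S),\qquad e_i=(|u_i|-\lambda)_+\quad(i\notin S).
\]
We say that $\bu$ has \emph{level} $\lambda$ if $\E\|\be\|_{(s)}^2=o(s\lambda^2)$, uniformly in $\bx$ and $S$.

Soft-threshold $\bu$ at $\lambda$ to get $\tilde\bx$, and let $\hat\bx$ keep its $s$ largest entries, indexed by $S'$. Then $\|\tilde\bx_{S\setminus S'}\|\le\|\tilde\bx_{S'\setminus S}\|\le\|\be\|_{(s)}$, so that $\|\hat\bx-\bx\|\le\lambda\sqrt s+3\|\be\|_{(s)}$. A statistic of level $\lambda$ therefore gives
\begin{equation}\label{level}
R^*\le(1+o(1))s\lambda^2 .
\end{equation}

We also need a tail bound. Suppose that each $\zeta_i$ is the sum of $\sum_jG_{ij}z_j$, with $|G_{ij}|\le2$, and a centered, possibly zero, Gaussian variable independent of $\bz$. If $\max_i\Var\zeta_i\le(1+o(1))\sigma_0^2r'$ with $r'\asymp r$, then
\begin{equation}\label{tail}
\sum_{i\le p}\E(|\zeta_i|-\lambda)_+^2=o(s\lambda^2)\qquad\text{for }\lambda\sim(1+\delta)\sqrt{2\sigma_0^2r'L}.
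\end{equation}
Indeed, $\theta=\lambda/(\sigma_0^2r')$ tends to zero, so $\log\E e^{\pm\theta\zeta_i}\le(1+o(1))\theta^2\sigma_0^2r'/2$. Since $(x_+)^2\le e^x$, each term in \eqref{tail} is at most $2\theta^{-2}e^{-(1+\delta+o(1))^2L}$. Finally, $\theta^{-1}=o(\lambda)$ and $p=se^L$.

\subsection{Tight Frames}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prp:univ}]
Multiply a uniformly random matrix with orthonormal rows by $\sqrt r$. When $sL=o(n)$, the result has restricted isometry constants $1\pm o(1)$ of order $3s$ with high probability \cite{BDDW}. Fix such a matrix $\bA$. Then $\bA\bA^T=r\bI$ and $\|\bA\|_F^2=p$. The entries of $\zeta=\bA^T\bv$ have variances $\gamma\|\bA_i\|^2$, so \eqref{tail} applies with $r'=r$.

Let $\bx^0$ minimize $\|\by-\bA\bx'\|$ over $s$-sparse $\bx'$, and put $\bh=\bx^0-\bx$. From $\|\bA\bh\|^2\le2\zeta^T\bh$ we get $\|\bh\|\le3\|\zeta\|_{(2s)}$, and so $\E\|\bh\|^2=O(s\lambda^2)$. Now apply the usual debiasing step,
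\[
\bu=\bx^0+\bA^T(\by-\bA\bx^0)=\bx+\zeta+(\bI-\bA^T\bA)\bh .
\]
By restricted isometry, $\|(\bI-\bA^T\bA)\bh\|_{(s)}=o(\|\bh\|)$. Together with \eqref{tail} and $\E\zeta_i^2=o(\lambda^2)$, this shows that $\bu$ has level $\lambda=(1+\delta)\sqrt{2\sigma_0^2rL}$. Apply \eqref{level} and let $\delta\to0$.
\end{proof}

\subsection{Lattice Noise}

We hash the coordinates into bins, as in \cite{CCF,BGIKS}, and pack about $2+\kappa$ bin sums into each measurement. Of these, $1+\kappa$ are packed as integers, in the manner of real interference alignment \cite{MOMK}. One more is placed in the gaps between the codewords. A checksum row lets us cancel a real-valued signal entry before decoding.

\begin{proof}[Proof of the upper bound in Proposition~\ref{prp:lattice}]
After rescaling, $\nu$ is supported on a translate of $\bbZ$. Give $\lfloor\delta n\rfloor$ rows to the preceding scheme, multiplied by $1/\sqrt2$. They use half of the allowed energy and provide a statistic $\bu$ of level $\lambda'=O(\sqrt{rL})$.

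\emph{The bins.} Fix integers $\alpha,\beta$ with $1<\beta/\alpha<1+\kappa$, and put
\[
\Lambda=\lceil\log p\rceil,\qquad d=\Lambda^7,\qquad m=\Big\lfloor\frac{(1-\delta)n}{(\alpha+1)d}\Big\rfloor .
\]
Take $d$ layers, each with $m$ cells, each cell with $\alpha+\beta$ bins. There are $N=dm(\alpha+\beta)$ bins in all, and
\begin{equation}\label{rprime}
r':=\frac pN\sim\frac{\alpha+1}{(1-\delta)(\alpha+\beta)}\,r .
\end{equation}
In every layer, place each coordinate in an independent uniform bin. Let $G_{ij}$ be the fraction of layers in which $i$ and $j$ share a bin. With high probability:
\begin{itemize}
\item[(a)] every bin holds at most $2r'd$ coordinates;
\item[(b)] $\max_i\sum_jG_{ij}^2\le(1+o(1))r'$;
\item[(c)] every set of $t\le2s$ coordinates meets at least $(d-\Lambda)t$ cells.
\end{itemize}
Properties (a) and (b) follow from Chernoff's bound, because $r'/\log p\to\infty$. For (b), given the bins of $i$, the variables $G_{ij}^2$, $j\ne i$, are independent, lie in $[0,1]$, and have means at most $(1+d^2/N)/N$. For (c), expose the $dt$ placements in turn. Each lands in an occupied cell with probability at most $t/m$. Since $sd^2=o(n)$, the chance of $\Lambda t$ or more such collisions is at most $(edt/(\Lambda m))^{\Lambda t}\le p^{-2t}$, and a union bound applies. Fix a placement satisfying (a)--(c).

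A cell containing $i$ is \emph{clean for $i$} if it contains no member of $S\setminus\{i\}$. Call $i$ \emph{bad} if at least $\Lambda^2$ of its cells are not clean. Take any $b\le s$ bad coordinates and apply (c) to their union with $S$. This set has at least $b\Lambda^2$ placements in shared cells, and the number of such placements is at most twice the number of collisions. So $b\Lambda^2\le4\Lambda s$. Hence there are at most $4s/\Lambda=o(s)$ bad coordinates.

\emph{The rows.} Put $T_0=\Lambda\sqrt{rd}$ and $T=(\alpha+\beta)T_0=r^{1/2+o(1)}$. For a small constant $c>0$, there is $\bH\in[-1,1]^{\alpha\times\beta}$ such that
\begin{equation}\label{sep}
\|\bH\bb\|_\infty\ge\Delta:=cT^{1-\beta/\alpha}\qquad\text{for all }\bb\in\bbZ^\beta,\ 0<\|\bb\|_\infty\le2T .
\end{equation}
Indeed, a uniformly random $\bH$ fails at $\bb$ with probability at most $(\Delta/\|\bb\|_\infty)^\alpha$, and these bounds sum to $O(\Delta^\alpha T^{\beta-\alpha})$. Let
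\[
\bM=\big[\,\bH\ \ \varrho\bI_\alpha\,\big],\qquad \varrho=\Delta/(4T).
\]
In each cell, apply the $\alpha+1$ rows $\one^T$ and $\bM$ to the vector of bin sums of $\bx+\bz$, and scale them by $(2(\alpha+1)d)^{-1/2}$. This uses at most $(1-\delta)n$ rows and adds at most $1/2$ to each squared column norm. Any unused rows are zero.

The decoder undoes the scaling. By (a), Bernstein's inequality and the Gaussian tail bound, with probability $1-o(1/p)$ all bin sums of $\bz$ are at most $T_0$ in magnitude, and all measurement errors in these rows are at most
\[
\sigma'=\sigma\Lambda\sqrt{2(\alpha+1)d}=r^{-\kappa/2+o(1)}.
\]
We work on this event until the last step. Since $\beta/\alpha<1+\kappa$, we have $\sigma'/\Delta\le r^{-c'}$ for some $c'>0$.

\emph{Decoding a cell.} Suppose that $i$ lies in bin $l$ of a cell that is clean for $i$. Let $\bZ$ be the bin sums of $\bz$ in this cell, and $\bI_l$ the $l$th coordinate vector. Up to errors of size $\sigma'$, we observe
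\[
y_0=x_i+\one^T\bZ,\qquad \by_1=\bM(\bZ+x_i\bI_l).
\]
Therefore $\by_1-y_0\bM\bI_l$ is within $2\sigma'$, entrywise, of
\[
\bM\bff=\bH\bff'+\varrho\bff'',\qquad \bff=(\bff',\bff''):=\bZ-(\one^T\bZ)\bI_l .
\]
The entry $x_i$ has cancelled. The vector $\bff$ lies in a known translate of $\bbZ^{\beta+\alpha}$, and $\|\bff\|_\infty\le T$. As $\varrho T+2\sigma'<\Delta/2$, property \eqref{sep} lets us recover $\bff'$ exactly by nearest-codeword decoding. The remainder gives $\bff''$ with error at most $2\sigma'/\varrho=8T\sigma'/\Delta=o(\sqrt r)$. Adding the estimate of $f_l$ to $y_0$ yields the reading
\[
x_i+Z_l+o(\sqrt r).
\]

\emph{Combining the readings.} The decoder runs this procedure in all $d$ cells of $i$, without knowing which are clean. It clips the readings to within $4T_0$ of their median and averages them, obtaining $\tilde u_i$. If $i$ is not bad, the clean readings form a majority and lie within $2T_0$ of $x_i$. Clipping leaves them unchanged and brings the others within $6T_0$ of $x_i$. Since $T_0\Lambda^2/d=\sqrt{r/\Lambda}$,
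\begin{equation}\label{reading}
\tilde u_i=x_i+\sum_jG_{ij}z_j+o(\sqrt r),
\end{equation}
uniformly over coordinates that are not bad.

Finally, let $\bar u_i$ be the projection of $\tilde u_i$ onto $[u_i-\lambda',u_i+\lambda']$, and put $\lambda=(1+\delta)\sqrt{2\sigma_0^2r'L}$. Let $\bar\be$ and $\tilde\be$ be the excesses of $\bar\bu$ and $\tilde\bu$ over $\lambda$, and $\be$ the excess of $\bu$ over $\lambda'$. The point $x_i$ is within $e_i$ of the interval, so
\[
\bar e_i\le\min(\tilde e_i,2\lambda')+e_i .
\]
Consider $\sum_i\E\min(\tilde e_i,2\lambda')^2$. The exceptional event contributes $o(\lambda^2)$, and the bad coordinates contribute $o(s\lambda^2)$. The rest contribute $o(s\lambda^2)$ by \eqref{reading}, (b) and \eqref{tail}. Thus $\bar\bu$ has level $\lambda$. By \eqref{level} and \eqref{rprime},
\[
\limsup\frac{R^*}{R_0}\le\frac{(1+\delta)^2(\alpha+1)}{(1-\delta)(\alpha+\beta)} .
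\]
Letting $\delta\to0$, $\alpha\to\infty$ and $\beta/\alpha\to1+\kappa$ gives $1/(2+\kappa)$.
\end{proof}

\section{Conclusion}

We asked whether noise folding can be reduced by using more of the noise distribution than its variance. At large compression ratios, any absolutely continuous component rules this out, for every matrix and every decoder. Lattice noise does allow a reduction: with measurement noise of variance $(p/n)^{-\kappa}$, $\kappa>0$, each measurement is worth $2+\kappa$ ordinary ones, and no law does better. The gain disappears for $\kappa<0$, although \eqref{gamma} is asymptotically the same on both sides.

For singular laws with $\sigma>0$ fixed, our bounds determine the constant only within a factor of $2$. For singular laws that are not lattice, they leave it between $1/(2+\kappa)$ and $1$. We have not treated mild compression, where $p/n=O(\log(p/s))$, or the computational cost of decoding.

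\end{document}
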